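# Learning Needs Almost No Extra Resets: Non-Episodic Reset-Free RL with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns in the physical world must sometimes be reset by a person, and reset-free reinforcement learning (RL) asks how rarely this can happen. We study the question on a single trajectory of length $T$, with function approximation and with traps that are never announced. Suppose some well-behaved policy earns reward at rate $\rho^*$ while resetting at rate at most $\epsilon$. We give a learner that earns $\rho^*T-\tilde O(\sqrt T)$ with $\epsilon T+\tilde O(1+\sqrt{\epsilon T})$ resets. In particular, polylogarithmically many resets suffice to compete with a policy that never resets. The result holds for nonlinear function classes of bounded eluder dimension, and the algorithm runs in polynomial time for linear Markov decision processes. It requires no connectivity of the environment, no Slater condition, and no bound on a Lagrange multiplier.

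## 1 Introduction

A robot can collect experience cheaply for as long as nobody has to attend to it. The expensive events are resets, when it must be picked up, freed, or handed an object it has dropped. A theory of autonomous learning should therefore say how many resets are caused by *learning*, beyond those that a good controller would need anyway.

Nguyen and Cheng (2023) gave the first guarantee for reset-free RL. For episodic linear Markov decision processes (MDPs), they bound both regret and resets by $\tilde O(\sqrt K)$ over $K$ episodes. They assume that some policy never resets and that the optimal Lagrange multiplier is a bounded linear function of the state. They leave two problems open: a non-episodic formulation, and nonlinear function approximation.

Removing episodes changes the problem. A mistake may cause a failure arbitrarily late. It may also cause no visible failure and simply strand the agent where little reward is available. The agent must then work out for itself that it should ask for help.

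We address both open problems together. Let $H$ bound the bias span of a reference policy, let $\epsilon$ bound its reset rate, and let $\tau$ measure how quickly its risk of resetting settles. A policy that never resets has $\epsilon=0$ and $\tau=1$. We prove that, with high probability,

$$\mathrm{Regret}(T)=\tilde O\big(DH\sqrt T\big),\qquad \mathrm{Resets}(T)\le \epsilon T+\tilde O\big(D^2\tau+D\sqrt{\tau\epsilon T}\big).$$

Here $D=\tilde O(d^3)$ for a $d$-dimensional linear MDP. For a class with eluder dimension $d_E$ and covering number $\mathcal N$, we have $D=\tilde O(d_E^3\sqrt{\log\mathcal N})$.

The main obstacle is the size of the dual variable. Charging $\lambda$ per reset makes value functions as large as $\lambda$, so the usual analysis gives Lagrangian regret $\lambda\sqrt T$. No choice of $\lambda$ then certifies fewer than $\sqrt T$ resets. For $\epsilon=0$ we need regret of order $\sqrt T+\lambda$. We obtain it with a planner that controls the second moment of its own regression targets.

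## 2 Related Work

Empirical reset-free methods learn a reset controller (Eysenbach et al., 2018) or learn when to request an intervention (Xie et al., 2022). Besides Nguyen and Cheng (2023), the closest formulation is that of Dai (2023), who counts reset actions in finite multichain MDPs. Kosoy (2019) and Plaut et al. (2025) avoid traps by consulting a mentor, which our agent does not have.

Treating a reset as a costly action gives a constrained MDP (CMDP). For episodic linear CMDPs, Yu, Wei and Lee (2026) and Zhou (2026) obtain $\tilde O(\sqrt K)$ regret and violation efficiently without Slater's condition. For weakly communicating average-reward CMDPs under Slater's condition, efficient algorithms attain $\tilde O(\sqrt T)$ in the tabular case (Yu, Bae and Lee, 2026) and $\tilde O(T^{2/3})$ in the linear case (Yu, Baek and Lee, 2026). These results allow general costs, but their violation bounds remain polynomial in the length of the run however small the budget is. Slater's condition also fails when the reset budget is zero.

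Unconstrained average-reward learning with $\tilde O(\sqrt T)$ regret is known for linear MDPs (Wei et al., 2021; Hong et al., 2025) and for general classes (He et al., 2024). These works assume a single optimal gain for all states, which excludes traps.

We use several existing ideas. Optimistic regression with a planned sequence of value functions follows Jin et al. (2020) and Hong et al. (2025). Placing the accumulated violation in the state, with a Huber potential, is due to Yu, Bae and Lee (2026). Paying for a growing multiplier with negative regret also underlies Sinha and Vaze (2024). Our counting lemma is the $\ell_1$ form of the eluder argument (Russo and Van Roy, 2013; Liu et al., 2022). Our estimators adapt minimum-distance estimation (Yatracos, 1985), stable bonuses (Wang et al., 2020), uncertainty-weighted regression (He et al., 2022), and determinant doubling (Abbasi-Yadkori et al., 2011).

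This paper makes three contributions.

1. It reduces non-episodic reset-free RL to $O(\log^3T)$ Lagrangian problems, without using a saddle point.
2. It solves these problems with regret that is additive in the price of a reset. The key step keeps old value functions as lower bounds and counts them by an eluder argument run backward in time.
3. It gives, to our knowledge, the first non-episodic guarantee under function approximation that combines $\sqrt T$ regret with polylogarithmically many resets. The guarantee extends to environments where every policy sometimes fails.

## 3 Preliminary

**Problem Setup and Notation.** The state space $\mathcal S$ is measurable and the action set $\mathcal A$ is finite. There is a home state $s_0$ and a failure state $\dagger$ at which a reset is compulsory. A random restart can be modeled by making the first transition out of $s_0$ random. Write $\mathcal Z=(\mathcal S\setminus\{\dagger\})\times\mathcal A$.

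The agent starts at $x_1=s_0$. At step $t\le T$ it chooses a *move* $(c_t,z_t)$ from

$$\mathcal M(x_t)=\{(0,(x_t,a)):a\in\mathcal A\}\cup\{(1,(s_0,a)):a\in\mathcal A\},$$

where the first set is omitted if $x_t=\dagger$. Thus $c_t=1$ means that the agent is reset before it acts. It then observes a reward $r_t\in[0,1]$ with conditional mean $r(z_t)$ and a state $x_{t+1}\sim P(\cdot\mid z_t)$. Both $r$ and $P$ are unknown.

We write $PV(z)=\int V\,dP(\cdot\mid z)$, and $\mathbb E_t$ for expectation given the history through move $t$. All sets and functions are measurable, and $T\ge2$. The notation $\tilde O$ hides powers of logarithms of $T$, $1/\delta$ and the dimension.

**Objective.** A *reference policy* consists of a set $\mathcal V$, with $s_0\in\mathcal V$ and $\dagger\notin\mathcal V$, and a stationary randomized policy $\pi$ on $\mathcal V$. It resets whenever it leaves $\mathcal V$. Let $r^\pi$ and $P^\pi$ be its mean reward and transition kernel, and put $c^\pi(s)=P^\pi(\mathcal S\setminus\mathcal V\mid s)$. Including resets, it induces a Markov chain on $\mathcal V$ with kernel

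$$\Pi f(s)=\int_{\mathcal V}f\,dP^\pi(\cdot\mid s)+c^\pi(s)f(s_0).$$

**Assumption 3.1.** The agent knows $T$, $H\ge1$, $\tau\ge1$ and $\epsilon\in[0,1]$. An unknown reference policy and an unknown $\rho^*\in[0,1]$ satisfy the following on $\mathcal V$.

1. For some $h:\mathcal V\to[0,H]$, we have $\rho^*-r^\pi+\Pi h\le h$.
2. For some integer $\ell\ge1$ and some $G\ge1$ with $G\ell\le\tau$, we have $\Pi^\ell c^\pi\le\epsilon$ and $\sum_{n<\ell}\Pi^nc^\pi\le G$.

The assumption concerns one policy and is silent about states outside $\mathcal V$. It covers two main cases.

- *A policy that never resets*, with gain $\rho^*$ and bias span at most $H$. Take $\epsilon=0$ and $\tau=1$. No mixing is needed.
- *Any policy with finite mixing time.* Suppose $\Pi^\ell(s,\cdot)$ is within $1/T$ in total variation of a stationary law $\mu$ for all $s\in\mathcal V$. Take $h=\sum_{n<\ell}\Pi^n(1-r^\pi)$, $H=G=\ell$, $\rho^*=\max\{0,\mu(r^\pi)-1/T\}$ and $\epsilon=\min\{1,\mu(c^\pi)+1/T\}$.

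We measure performance by

$$\mathrm{Regret}(T)=\sum_{t=1}^T(\rho^*-r_t),\qquad \mathrm{Resets}(T)=\sum_{t=1}^Tc_t .$$

The benchmark does not depend on where the learner goes, so remaining in a poor trap incurs linear regret. Regret $\Omega(\sqrt T)$ is already unavoidable in two-armed bandits. Both kinds of extra resets in our bound are also necessary.

**Proposition 3.2.** There are absolute constants $C,c>0$ such that the following hold for every algorithm, on linear MDPs with $H=\tau=1$.

(a) Let $\epsilon=0$ and $d\ge3$. On some $d$-dimensional instance, with probability at least $1/2$, either $\mathrm{Regret}(T)=T$ or $\mathrm{Resets}(T)\ge\lfloor(d-1)/2\rfloor$.

(b) Let $C/T\le\epsilon\le1/4$. On some two-dimensional instance, with probability at least $c$, either $\mathrm{Regret}(T)\ge\sqrt{T/\epsilon}$ or $\mathrm{Resets}(T)\ge\epsilon T+\sqrt{\epsilon T}$.

## 4 A No-Regret Reduction for Non-Episodic Reset-Free RL

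A dual player chooses a target reward rate and a price for resets, and a primal player acts in the MDP. The reduction is deterministic and does not depend on the function class. Its proofs are in Appendix A.2.

### 4.1 Reset-Free RL as a Sequence of Stages

Fix $u_0,v_0\ge100$. A *stage* has a target $\rho\in[0,1]$, a reward reserve $u\ge u_0$ and a reset reserve $v\ge v_0$. It starts wherever the agent happens to be. With sums over the steps of the stage so far, let

$$X=\frac1u\sum_t(\rho-r_t),\qquad Y=\frac1v\sum_t(c_t-\epsilon)$$

be the fractions of the two reserves that have been spent. The stage is *completed* as soon as $\min\{X,Y\}\le-1/2$. Before any step, the primal player may instead end the stage by *rejecting* $\rho$.

**Definition 4.1.** The primal player is *valid* in a stage if:

- **(V1)** it does not reject when $\rho\le\rho^*$;
- **(V2)** after every step, $X+\kappa Y\le1/20$ for both $\kappa=1/2$ and $\kappa=2$.

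With $\lambda=u/v$, condition (V2) asks for Lagrangian regret at most $u/20$ at the two prices $\lambda/2$ and $2\lambda$.

### 4.2 The Dual Player

**Algorithm 1.** Set $\bar\rho_0=1$. Divide time into epochs $k=0,1,\dots$ of $2^k$ steps, truncating the last. In epoch $k$, do the following.

1. For $i=0,1,\dots$, run a *trial* with target $\rho=\max\{0,\bar\rho_k-2^i/T\}$. Go to the next $i$ when the target is rejected. Interrupt the current trial when the epoch ends.
2. A trial starts with $(u,v)=(u_0,v_0)$ and runs consecutive stages. After each completed stage it sets
$$u\leftarrow\max\{u_0,(1-X)u\},\qquad v\leftarrow\max\{v_0,(1-Y)v\}.$$
3. Let $\bar\rho_{k+1}$ be the last target rejected in the epoch, or $\bar\rho_k$ if there was none.

If the target $0$ is ever rejected, act arbitrarily from then on. A valid primal player never causes this.

**Theorem 4.2.** If the primal player is valid in every stage, then

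$$\mathrm{Regret}(T)\le O(u_0\log^3T),\qquad \mathrm{Resets}(T)\le\epsilon T+O(v_0\log^3T).$$

### 4.3 Proof Sketch

Because (V2) holds at two prices, spending one reserve must earn a larger fraction of the other. The product $uv$ therefore grows geometrically, and a trial has few stages.

**Lemma 4.3.** With a valid primal player, every trial satisfies $\sum_t(\rho-r_t)\le O(u_0\log T)$ and $\sum_t(c_t-\epsilon)\le O(v_0\log T)$.

A target may fall below $\rho^*$, but only after earlier targets exceeded $\rho^*$ by enough to compensate.

**Lemma 4.4.** With a valid primal player there are $O(\log^2T)$ trials, and the targets $\rho_t$ in force satisfy $\sum_{t\le T}(\rho^*-\rho_t)\le2$.

Summing Lemma 4.3 over the trials and applying Lemma 4.4 proves Theorem 4.2.

## 5 Reset-Free Learning with Function Approximation

We now construct a valid primal player. We use a scale-free form of the closure assumption of Wang et al. (2020).

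**Assumption 5.1.** A known class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ contains $\theta r+PV$ whenever $|\theta|+\|V\|_\infty\le1$. It has a subset of size at most $\mathcal N$, where $\mathcal N\ge2$, that is a $1/T$-cover in supremum norm. Its eluder dimension at scale $1/T$ is at most an integer $d_E\ge1$.

The last condition means the following. Let $\gamma\ge1/T$. If $z_1,\dots,z_n\in\mathcal Z$ and $e_1,\dots,e_n\in\mathcal F-\mathcal F$ satisfy $|e_i(z_i)|>\gamma$ and $\sum_{j<i}e_i(z_j)^2\le\gamma^2$ for all $i$, then $n\le d_E$.

In a *linear MDP* there is a known $\phi:\mathcal Z\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r=\langle\phi,w_r\rangle$ and $PV=\langle\phi,w_V\rangle$, where $\|w_r\|\le\sqrt d$ and $\|w_V\|\le\sqrt d\|V\|_\infty$. Assumption 5.1 then holds for the $[-1,1]$-valued functions $\langle\phi,w\rangle$ with $\|w\|\le\sqrt d$. This class has $d_E=O(d\log(dT))$ (Russo and Van Roy, 2013).

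The primal player uses $\mathcal F$ only through a regression routine.

**Definition 5.2.** An *estimator* deterministically reads at most $T$ points $z_1,z_2,\dots$. It *refreshes* before the first point and at later times determined by the points read. At a refresh it fixes a bonus $b:\mathcal Z\to[0,\infty)$ and maps any labels $\xi_i\in[-1,1]$ for the points read to a fit $\hat f$. The function $\hat f-b$ always lies in a fixed finite class $\mathcal G$. The estimator has parameters $(A,\beta)$ if:

- **(E1)** It refreshes at most $A$ times, and $\sum_ib_i(z_i)\le A$, where $b_i$ is the bonus in force when $z_i$ is read.
- **(E2)** Suppose the points are chosen adaptively, $|\xi_i|\le1/(2\sqrt\beta)$, and $\mathbb E_i\xi_i=f(z_i)$ for a fixed $f\in\mathcal F$. With probability at least $1-e^{-\beta/2}$, at every refresh with $\sum_i\xi_i^2\le5$, we have $|\hat f-f|\le b$ on $\mathcal Z$.
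- **(E3)** $\beta\ge6\log(2T|\mathcal G|/\delta)$ and $A\ge4\sqrt\beta$.

**Proposition 5.3.** Under Assumption 5.1 there is an estimator with $A=\tilde O(d_E^2\sqrt{\log\mathcal N})$. For linear MDPs there is a polynomial-time estimator with $A=\tilde O(d^2)$.

### 5.1 Algorithm

Set

$$J=\lceil10^5d_E\log(2T)\rceil,\quad D=JA,\quad u_0=300DH\sqrt T,\quad v_0=100D\big(60D\tau+18\sqrt{\tau\epsilon T}\big).$$

We may assume $T\ge D^2$, since otherwise our bounds hold for any agent. For a stage $(\rho,u,v)$ put

$$\lambda=\frac uv,\qquad \sigma=\frac u{100D},\qquad B=\frac\sigma D,\qquad \rho'=\rho-\frac{D\sigma}T .$$

These choices give

$$\sigma\ge3H\sqrt T,\qquad \sigma\ge18\lambda\sqrt{\tau\epsilon T},\qquad B\ge3H,\qquad B\ge60\tau\lambda,\qquad D^2\ge16\beta\ge16.\tag{1}$$

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(0)=0$ and $\psi'(y)=\mathrm{clip}_{[1/2,2]}(1+y/B)$. Its derivative is $1/B$-Lipschitz, and

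$$\psi(y)=y+\frac{y^2}{2B}\ \text{ on }[0,B],\qquad \psi(y)\ge\kappa y-\frac B2\ \text{ for all }y\text{ and }\kappa\in\{\tfrac12,2\}.\tag{2}$$

If the stage starts at time $t_0$, its *debt* at time $t$ is $y_t=\lambda\sum_{i=t_0}^{t-1}(c_i-\epsilon)$. This lies in a known set $\mathcal Y_t$ of $t-t_0+1$ values. Write $y^c=y+\lambda(c-\epsilon)$.

The planner computes *deficits* $U_j(x,y)$, which are costs-to-go relative to the target. It keeps them above a *floor* $F(x)$.

**Algorithm 2 (one stage).** Set $F=0$ and open a *phase*, meaning a new copy of the estimator with no data.

1. **Plan** whenever the estimator refreshes, say before step $t$. Set $U_{T+1}(\cdot,y)=F$. For $j=T,\dots,t$ do the following, with $i$ ranging over the past steps of the current phase.

   a. Suppose some $V=U_{j+1}(\cdot,y)$ with $y\in\mathcal Y_{j+1}$ has $\sum_iV(x_{i+1})^2>\sigma^2$. Then *close* the phase, set $F\leftarrow\max\{F,V/4\}$, open a new phase, and restart planning.

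   b. For each $y\in\mathcal Y_{j+1}$, fit the labels $\xi_i=[\psi(U_{j+1}(x_{i+1},y))-r_i]/\sigma$ and set $Q_j(\cdot,y)=\rho'+\sigma(\hat f-b)$.

   c. For $y\in\mathcal Y_j$, give the move $(c,z)$ the *score* $\psi(y^c)-\psi(y)+Q_j(z,y^c)$. If for some $y$ every move with $c=1$ has score above $B$, reject $\rho$.

   d. Let $U_j(x,y)$ be the maximum of $F(x)$ and the least score in $\mathcal M(x)$.

2. **Act** at step $t$ by playing a move of least score at $(x_t,y_t)$, and pass $z_t$ to the estimator.

Resetting is always available, so line 1c ensures that all deficits and floors take values in $[0,B]$.

### 5.2 Analysis

**Theorem 5.4.** Let $\delta\in(0,1)$. Under Assumptions 3.1 and 5.1, with probability at least $1-\delta$, Algorithms 1 and 2 achieve

$$\mathrm{Regret}(T)\le O\big(DH\sqrt T\log^3T\big),\qquad \mathrm{Resets}(T)\le\epsilon T+O\big((D^2\tau+D\sqrt{\tau\epsilon T})\log^3T\big),$$

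where $D=\tilde O(d_E^3\sqrt{\log\mathcal N})$. For linear MDPs, $D=\tilde O(d^3)$ and the number of arithmetic operations is polynomial in $T$, $d$ and $|\mathcal A|$.

For example, in a linear MDP with a reference policy that never resets, the regret is $\tilde O(d^3H\sqrt T)$ and the number of resets is $\tilde O(d^6)$. The latter bound does not depend on $H$.

**Proof Sketch of Theorem 5.4.** Appendix A.3 proves the next three lemmas for all stages, on a single event of probability at least $1-\delta$. The first follows by constructing, from the reference policy, a function that dominates every deficit and floor.

**Lemma 5.5.** Algorithm 2 does not reject any $\rho\le\rho^*$.

Let $U'_t=U_{t+1}(x_{t+1},y_{t+1})$, computed from the plan in force at step $t$. The quadratic part of $\psi$ charges the planner for $(U'_t)^2$, which yields an extra term in the regret bound.

**Lemma 5.6.** After every step in the first $J$ phases of a stage, and for $\kappa\in\{1/2,2\}$,

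$$X+\kappa Y+\frac1{400\sigma^2}\sum_t(U'_t)^2\le\frac1{20}.$$

A function $V$ that closes a phase is large on that phase's data. Once it enters the floor, Lemma 5.6 bounds its size on all later data combined. Read backward in time, this is the pattern that eluder dimension limits.

**Lemma 5.7.** Fewer than $J$ phases close in any stage.

Lemma 5.5 gives (V1), and Lemmas 5.6 and 5.7 give (V2). Theorem 4.2 and Proposition 5.3 then give the stated bounds.

In the linear case each plan makes $O(T^2)$ regressions, and the number of plans is polynomial in $T$. The floor is a maximum of at most $T+1$ stored functions and is evaluated only at observed states. This gives the running time.

## 6 Conclusion

On a single trajectory with hidden traps, an agent can match the reward rate of a well-behaved reference policy while resetting hardly more often than that policy does.

The result has limits. We have not optimized the dependence on the dimension, $H$ or $\tau$, and the agent must be given $H$, $\tau$ and $\epsilon$. The estimator for general classes is not computationally efficient. As usual in average-reward RL, our regret lets gains at one time offset losses at another, and it is a different quantity from the episodic regret of Nguyen and Cheng (2023). Weakening the closure condition in Assumption 5.1 remains open.

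## A Appendix

### A.1 Missing Proofs for Section 3

**Proof of Proposition 3.2.** (a) Give $s_0$ exactly $d-1$ actions. One of them, chosen uniformly at random, pays $1$ and returns to $s_0$. The others pay $0$ and lead to an absorbing state with reward $0$. Use one feature coordinate for each home action and one for the absorbing state. Then $\rho^*=1$.

With probability at least $1/2$, the good action is not among the first $\lfloor(d-1)/2\rfloor$ distinct actions tried at home. In that case the agent earns nothing unless it resets that many times. Averaging over the good action yields a fixed instance.

(b) Give $s_0$ two actions, with one coordinate each. The safe action pays $0$ and stays at $s_0$. The risky action pays $1$, leads to $\dagger$ with probability $2\epsilon$, and otherwise stays. The uniform policy satisfies Assumption 3.1 with $\rho^*=1/2$.

Let $n=\lfloor T/2-\sqrt{T/\epsilon}\rfloor$, which is at least $T/4$ when $C$ is large. Draw the outcomes of the first $n$ risky plays in advance. Their number of failures has mean at least $\epsilon T-2\sqrt{\epsilon T}-1$ and variance at least $\epsilon T/4$. By the Berry–Esseen theorem, it exceeds $\epsilon T+\sqrt{\epsilon T}+1$ with probability at least a constant.

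On this event, making $n$ risky plays forces the stated number of resets. Making fewer forces the stated regret. ∎

### A.2 Missing Proofs for Section 4

**Proof of Lemma 4.3.** One step changes $X$ and $Y$ by at most $0.01$, so $X,Y\ge-0.51$ throughout a stage. Then (V2) gives $X,Y\le0.31$. A completed stage therefore multiplies $uv$ by at least

$$(1-X)(1-Y)\ge1.5\cdot0.69>1.03 .$$

Since $u\le u_0+T$ and $v\le v_0+T$, a trial has $n=O(\log T)$ stages.

For every stage, including the last, put $u^+=\max\{u_0,(1-X)u\}$. Then $u^+\le u_0+(1-X)u$, so the stage's shortfall satisfies $uX\le u-u^++u_0$. The first reserve equals $u_0$ and the last $u^+$ is at least $u_0$. The total shortfall is therefore at most $nu_0$. The same argument bounds $\sum_t(c_t-\epsilon)$ by $nv_0$. ∎

**Proof of Lemma 4.4.** The target $0$ is never rejected, so each of the $O(\log T)$ epochs has $O(\log T)$ trials. By (V1), $\Delta_k=\bar\rho_k-\rho^*$ lies in $[0,1]$.

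If trial $i\ge1$ is run in epoch $k$, then trial $i-1$ was rejected, so $\bar\rho_{k+1}\le\bar\rho_k-2^{i-1}/T$. Hence every target of that epoch, including the one with $i=0$, satisfies

$$\rho-\rho^*\ge2\Delta_{k+1}-\Delta_k-1/T .$$

Let $L$ be the last epoch, which has at most $2^L$ steps. Summing gives

$$\sum_t(\rho_t-\rho^*)\ge-1+\sum_{k<L}\big(2^{k+1}\Delta_{k+1}-2^k\Delta_k\big)-2^L\Delta_L=-1-\Delta_0\ge-2.\qquad∎$$

### A.3 Missing Proofs for Section 5

#### A.3.1 Two standard tools

**Lemma A.1.** Let $\eta>0$, and let $Z_i$ be adapted with $|Z_i|\le1/(2\eta)$. With probability at least $1-e^{-\beta}$, for all $n$,

$$\sum_{i\le n}(Z_i-\mathbb E_iZ_i)\le\eta\sum_{i\le n}Z_i^2+\beta/\eta .$$

*Proof.* We have $e^{a-a^2}\le1+a$ for $a\ge-1/2$. Hence $\exp\sum_{i\le n}[\eta(Z_i-\mathbb E_iZ_i)-\eta^2Z_i^2]$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma A.2.** Let $n\le T$, $\Gamma\ge1$ and $e_1,\dots,e_n\in\mathcal F-\mathcal F$. If $\sum_{j<i}|e_i(z_j)|\le\Gamma$ for all $i$, then $\sum_i|e_i(z_i)|\le4d_E\Gamma\log(2T)$.

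*Proof.* Fix $\gamma\ge1/T$ and go through the indices with $|e_i(z_i)|>\gamma$ in order. Put each in the first bucket $I$, possibly an empty one, for which $\sum_{j\in I}e_i(z_j)^2\le\gamma^2$.

A bucket holds at most $d_E$ indices. A skipped bucket has $\sum_{j\in I}|e_i(z_j)|>\gamma$, so an index skips at most $\Gamma/\gamma$ buckets. There are thus at most $d_E(1+\Gamma/\gamma)$ such indices.

Integrate over $\gamma\in[1/T,2]$ and add $1$ for the range below $1/T$. The sum is at most $1+2d_E+d_E\Gamma\log(2T)$. ∎

#### A.3.2 The good event

Condition on the history at the opening of a phase, which fixes $F$ and the stage parameters. Each function $U_j(\cdot,y)$ computed in the phase is either $F$ or is determined by $y$ and two members of $\mathcal G$. It therefore belongs to a class $\mathcal U$ of at most $2T^2|\mathcal G|^2$ functions $\mathcal S\to[0,B]$. This class is fixed before the phase's data arrive. We require three events.

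*Regression.* For $V\in\mathcal U$, the labels $[\psi(V(x_{i+1}))-r_i]/\sigma$ have absolute value at most $2/D\le1/(2\sqrt\beta)$. Their mean function $(P\psi(V)-r)/\sigma$ lies in $\mathcal F$, since $(2B+1)/\sigma\le1$. If $V$ passes the test in line 1a, the squared labels sum to at most $4+T/\sigma^2\le5$. We require (E2) for every $V\in\mathcal U$. Then every computed $Q_j$ satisfies

$$0\le\big[\rho'-r+P\psi(U_{j+1}(\cdot,y))\big]-Q_j(\cdot,y)\le2\sigma b .\tag{3}$$

*Second moments.* For $V\in\mathcal U$, apply Lemma A.1 to $\pm V(x_{i+1})^2/\sigma^2$ with $\eta=D^2/4$. Consider sums that begin at the phase's first step and end at any later time, possibly after the phase closes. They satisfy

$$\Big|\sum_iPV^2(z_i)-\sum_iV(x_{i+1})^2\Big|\le\frac14\sum_iV(x_{i+1})^2+\frac{\sigma^2}4.\tag{4}$$

*Stage martingale.* Apply Lemma A.1 along the stage to $Z_t=\psi(U'_t)-r_t$ with $\eta=1/(16B)$. By (2) and $Z_t^2\le4(U'_t)^2+1$, every initial segment of the stage satisfies

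$$\sum_t\mathbb E_tZ_t\ge\sum_t\Big(U'_t+\frac{(U'_t)^2}{4B}-r_t\Big)-\frac T{16B}-16B\beta .\tag{5}$$

At most $T$ phases and $T$ stages take a step. With no data, the event in (E2) is deterministic and has positive probability, so it holds surely. The total failure probability is therefore at most $8T^3|\mathcal G|^2e^{-\beta/2}\le\delta$. The next three proofs take place on this event.

#### A.3.3 Proof of Lemma 5.5

*Step 1: a risk function.* Put $\theta=30G\lambda/B$. By (1), $\theta\ell\le1/2$, so $(1-\theta)^{-\ell}\le1+2\theta\ell\le2$. On $\mathcal V$ define

$$g=\sum_{n=0}^{\ell-1}(1-\theta)^{-n-1}\Pi^nc^\pi\le2G .$$

Outside $\mathcal V$ set $g=1+g(s_0)\le3G$ and $h=h(s_0)$. On $\mathcal V$ we then have $P^\pi h=\Pi h$ and

$$P^\pi g=c^\pi+\Pi g=(1-\theta)g+(1-\theta)^{-\ell}\Pi^\ell c^\pi\le(1-\theta)g+(1+2\theta\ell)\epsilon .\tag{6}$$

*Step 2: a dominating function.* For $y\in\mathbb R$ define

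$$W(x,y)=h(x)+\psi(y+\lambda g(x))-\psi(y),\qquad W_0=h+\lambda g .$$

Since $\psi'\in[1/2,2]$, (1) gives

$$W_0/2\le W(\cdot,y)\le2W_0\le2H+6G\lambda\le B .$$

Fix $s\in\mathcal V$ and $y$. Let $x\sim P^\pi(\cdot\mid s)$, and write $p=g(s)+2\epsilon$ and $\zeta=y+\lambda g(s)$. By (6), $\mathbb E\,g(x)^2\le3Gp$. Also $(g(s)+\epsilon)^2\le3Gp$. Hence $\Delta=g(x)-g(s)-\epsilon$ satisfies

$$\mathbb E\Delta\le-\theta g(s)+2\theta\ell\epsilon,\qquad \mathbb E\Delta^2\le6Gp .$$

We have $y^0+\lambda g(x)=\zeta+\lambda\Delta$. Expanding $\psi$ at $\zeta$ gives

$$\mathbb E\,\psi(y^0+\lambda g(x))\le\psi(\zeta)-\frac{\lambda\theta g(s)}2+4\lambda\theta\ell\epsilon+\frac{3G\lambda^2p}B .$$

By (2) and $W\le2W_0$,

$$\mathbb E\,\psi(W(x,y^0))\le\mathbb E\,W(x,y^0)+\frac{4H^2+12G\lambda^2p}B .$$

Combine these two inequalities with Assumption 3.1(1). The terms proportional to $g(s)$ cancel, because $\lambda\theta/2=15G\lambda^2/B$. What remains is

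$$\psi(y^0)-\psi(y)+\rho^*-r^\pi(s)+\mathbb E\,\psi(W(x,y^0))\le W(s,y)+\frac{4H^2+150\tau\epsilon\lambda^2}B .$$

By (1), the last term is at most $\sigma^2/(BT)=D\sigma/T$. So when $\rho\le\rho^*$,

$$\min_a\Big\{\psi(y^0)-\psi(y)+\big[\rho'-r+P\psi(W(\cdot,y^0))\big](s,a)\Big\}\le W(s,y).\tag{7}$$

*Step 3: induction.* We show, in the order of computation, that $F\le W_0/2$ and $U_j\le W$. The initial floor satisfies the first bound, which implies the second for $U_{T+1}$.

Suppose $U_{j+1}\le W$. If line 1a closes the phase, the new floor is at most $W_0/2$, because $V\le2W_0$.

Otherwise (3), (7) and monotonicity of $\psi$ show that each $s\in\mathcal V$ has a move of score at most $W(s,y)$. Next apply (7) at $(s_0,y+\lambda)$, noting that $(y+\lambda)^0=y^1$. This gives a reset move of score at most

$$\psi(y+\lambda)-\psi(y)+W(s_0,y+\lambda).$$

This quantity equals $W(x,y)$ for every $x\notin\mathcal V$, including $x=\dagger$, and so is at most $B$. Thus line 1c does not reject, and $U_j\le W$. ∎

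#### A.3.4 Proof of Lemma 5.6

The score of the move played is at most $U_t(x_t,y_t)$. By (3),

$$\psi(y_{t+1})-\psi(y_t)+\rho'+\mathbb E_tZ_t-2\sigma b_t(z_t)\le U_t(x_t,y_t).$$

Sum this over an initial segment of the stage lying within its first $J$ phases. By (E1), the bonuses sum to at most $JA=D$, and at most $D$ plans are used. Under one plan, $\sum_t[U_t(x_t,y_t)-U'_t]$ telescopes to at most $B$. The final debt is $uY$. Using (5), we obtain

$$uX+\psi(uY)+\frac1{4B}\sum_t(U'_t)^2\le D\sigma+2D\sigma+DB+\frac T{16B}+16B\beta .$$

By (2), we may replace $\psi(uY)$ with $\kappa uY$ at a further cost of $B/2$. By (1),

$$DB\le\frac{D\sigma}4,\qquad \frac T{16B}\le\frac{D\sigma}{144},\qquad 16B\beta\le D\sigma,\qquad \frac B2\le\frac{D\sigma}{32}.$$

The total is at most $5D\sigma=u/20$. Divide by $u$ and use $4Bu=400\sigma^2$. ∎

#### A.3.5 Proof of Lemma 5.7

Suppose phases $1,\dots,J$ all close. Each contains a step, since line 1a cannot fire without data. Because $X,Y\ge-0.51$ throughout the stage, Lemma 5.6 gives

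$$\sum_{t\text{ in phases }1,\dots,J}(U'_t)^2\le400\sigma^2.\tag{8}$$

Let $V_k$ be the function that closes phase $k$, and let $F_k\ge V_k/4$ be the resulting floor. Put $f_k=PV_k^2/\sigma^2$. Both $f_k$ and $0$ lie in $\mathcal F$, and $0\le f_k\le1/16$.

*The function $f_k$ is large on its own phase.* By line 1a and (4), the sum of $f_k(z_t)$ over phase $k$ is at least $1/2$. Select a set $I_k$ of steps of that phase on which the sum lies in $[1/2,1]$.

*It is bounded on all later phases together.* Floors only increase, so $F_k(x_{t+1})\le U'_t$ for $t$ in phases $k+1,\dots,J$. For $k<J$, the floor $F_k$ belongs to the class $\mathcal U$ of phase $k+1$. Hence (4) and (8) give

$$\sum_{t\text{ in phases }k+1,\dots,J}f_k(z_t)\le\frac{16}{\sigma^2}\sum_tPF_k^2(z_t)\le16\cdot501 .$$

List the steps of $I_1\cup\dots\cup I_J$ in decreasing order of time, and attach the function $f_k-0$ to each step of $I_k$. Lemma A.2 applies with $\Gamma=16\cdot501+1=8017$. It yields $J/2\le4\cdot8017\,d_E\log(2T)$, which contradicts the choice of $J$. ∎

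#### A.3.6 Proof of Proposition 5.3

Both constructions use one consequence of Lemma A.1 with $\eta=\sqrt\beta$. In the setting of (E2), fix a rule that chooses weights $\alpha_i\in[-1,1]$ from $z_1,\dots,z_i$. With probability at least $1-e^{-\beta}$,

$$\sum_i\alpha_i(\xi_i-f(z_i))\le6\sqrt\beta\qquad\text{whenever }\sum_i\xi_i^2\le5.\tag{9}$$

**General classes.** Let $\bar{\mathcal F}$ be the cover, and put $\mathcal E=\bar{\mathcal F}-\bar{\mathcal F}$ and $R=14\sqrt\beta$.

*Fit.* Choose $\hat f\in\bar{\mathcal F}$ to minimize

$$\max_{e\in\mathcal E}\sum_i\operatorname{sign}(e(z_i))\,(\xi_i-\hat f(z_i)).$$

If $\beta\ge4\log\mathcal N$, then (9) holds for all these sign rules with probability at least $1-e^{-\beta/2}$. A cover element $\bar f$ within $1/T$ of $f$ then has objective at most $6\sqrt\beta+1$, and so does $\hat f$. For $e=\hat f-\bar f$,

$$\sum_i|e(z_i)|=\sum_i\operatorname{sign}(e(z_i))(\xi_i-\bar f(z_i))+\sum_i\operatorname{sign}(-e(z_i))(\xi_i-\hat f(z_i))\le R .$$

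Define $\mathcal E'=\{e\in\mathcal E:\sum_i|e(z_i)|\le R\}$ and $\omega(z)=\max_{e\in\mathcal E'}|e(z)|$. We have shown that $|\hat f-f|\le\omega+1/T$.

*Bonus.* We approximate $\omega$ using few functions. For each scale $\gamma=2^j/T$, from $1/T$ to the first such number that is at least $2$, build a list greedily. Add $e\in\mathcal E'$ if there is a point $z$ at which $|e(z)|>\gamma\sqrt{d_E}$ while every function already in that list has absolute value at most $\gamma$.

A list has at most $d_E$ members. Otherwise its first $d_E+1$ functions and their points, taken in reverse order, would violate the eluder bound at scale $\gamma\sqrt{d_E}$.

Let $\bar\omega\le\omega$ be the maximum of $|e|$ over all lists, taken to be $0$ if they are empty. For a point $z$, take the smallest scale $\gamma\ge\bar\omega(z)$. Since that list cannot be extended,

$$\omega(z)\le\gamma\sqrt{d_E}\le\sqrt{d_E}\,(2\bar\omega(z)+1/T).$$

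Thus $b=2\sqrt{d_E}(\bar\omega+1/T)$ is at least $\omega+1/T$, which proves (E2).

The function $\hat f-b$ is specified by $O(d_E\log T)$ cover elements. So $\beta=O(d_E\log T\log\mathcal N+\log(T/\delta))$ suffices for (E3). No cover of $\mathcal Z$ is needed.

*Refreshes.* Refresh as soon as the sum of $\omega(z_i)$ since the last refresh exceeds $R$. For each point $z_t$, choose $e_t$ in the current $\mathcal E'$ with $|e_t(z_t)|=\omega(z_t)$. The points before the last refresh contribute at most $R$ to $\sum_{i<t}|e_t(z_i)|$, and so do the points after it.

By Lemma A.2, the values $\omega(z_t)$ sum to at most $8d_ER\log(2T)$. There are therefore $O(d_E\log T)$ refreshes, and (E1) holds with $A=O(d_E^{3/2}\sqrt\beta\log T)$.

**Linear MDPs.** Write $\phi_i=\phi(z_i)$, which is nonzero because $P1=1$. Define

$$\Lambda_1=I,\qquad \nu_i=\|\phi_i\|_{\Lambda_i^{-1}}\le1,\qquad \Lambda_{i+1}=\Lambda_i+\phi_i\phi_i^\top/\nu_i .$$

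Since $\|\phi_i\|/\nu_i\le\|\Lambda_i\|^{1/2}$, induction gives $\|\Lambda_i\|\le i^2$ and $\|\phi_i\|/\nu_i\le T$. Also $\det\Lambda_{i+1}=(1+\nu_i)\det\Lambda_i$, so $\sum_i\nu_i\le4d\log(T+1)$.

*Refreshes.* Refresh when the determinant has more than doubled since the last refresh. This happens $O(d\log T)$ times. If $\Lambda$ is the matrix at the last refresh before $z_i$ is read, then $\Lambda_i\preceq2\Lambda$. Hence $\|\phi_i\|_{\Lambda^{-1}}\le\sqrt2\,\nu_i$.

*Fit.* At a refresh put $\hat w=\Lambda^{-1}\sum_i\phi_i\xi_i/\nu_i$. For $f=\langle\phi,w\rangle$ with $\|w\|\le\sqrt d$,

$$\|\hat w-w\|_\Lambda\le\sqrt d+\sup_{\|q\|_\Lambda\le1}\sum_i\frac{\langle q,\phi_i\rangle}{\nu_i}(\xi_i-f(z_i)).$$

Every such $q$ has $\|q\|\le1$ and $|\langle q,\phi_i\rangle|\le\|q\|_{\Lambda_i}\nu_i\le\nu_i$. Apply (9) with the weights $\mathrm{clip}_{[-1,1]}(\langle\bar q,\phi_i\rangle/\nu_i)$, where $\bar q$ ranges over a $T^{-2}$-net of the unit ball of size at most $(3T^2)^d$. Passing to the net changes the sum by at most $1$. So if $\beta\ge2d\log(3T^2)$, then with probability at least $1-e^{-\beta/2}$,

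$$\|\hat w-w\|_\Lambda\le\sqrt d+6\sqrt\beta+1\le8\sqrt\beta$$

at every refresh covered by (E2).

*Bonus.* Round the entries of $\hat w$ and $\Lambda^{-1/2}$ to multiples of $1/(dT)$, obtaining $\tilde w$ and $L$. Set

$$\hat f=\langle\phi,\tilde w\rangle,\qquad b=8\sqrt\beta\,(\|L\phi\|+2/T).$$

Each rounding error has norm at most $1/T$, so (E2) holds. Since $\|\hat w\|\le T^2$ and $\|\Lambda^{-1/2}\|\le1$, we have $\log|\mathcal G|=O(d^2\log(dT))$. Thus (E1) and (E3) hold with $\beta=O(d^2\log(dT/\delta))$ and $A=O(d\sqrt\beta\log T)$. Every operation takes polynomial time. ∎
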